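# Coreset Graphs for the Normalised Cut with Loss Bounded by the Compression Ratio Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset spectral clustering partitions a small graph and transfers the labels to a large one. We ask how much this must lose in the true normalised cut objective when the input is arbitrary, and in particular sparse. We show that every weighted graph on $n$ vertices can be reduced in polynomial time to a coreset graph on $n/R$ vertices, for any $R\ge2$ and any number of clusters $k$ up to a constant fraction of $n/R$. With constant probability, every $\alpha$-approximate $k$-way normalised cut of the coreset graph yields an $O\big(\alpha\sqrt{\log R\cdot\log\min\{k,R\}}\big)$-approximation on the input. The loss is independent of $n$, and nothing is assumed about degrees or eigenvalues. For $k=2$ and a coreset of constant size, this is the Arora–Rao–Vazirani bound. A second construction has loss $O(\log R)$ for every such $k$ and takes $\tilde O(m+nR^3)$ time on graphs with $m$ edges.

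## 1 Introduction

The normalised cut problem asks for a partition of a graph into $k$ clusters of small average conductance. It is the objective behind spectral clustering, and it differs from a weighted kernel $k$-means objective by an additive term (Dhillon et al., 2004).

Jourdan et al. (2025) used this connection to design coreset spectral clustering. Their algorithm samples a coreset, clusters the graph induced on it, and extends the labels to the remaining vertices. It performs well with coresets holding a few percent of the data, and they prove that it preserves approximation ratios up to a constant.

Their guarantee, however, concerns the kernel form of the objective. Suppose the kernel $D^{-1}AD^{-1}$ of a loopless graph is made positive semi-definite by adding $\sigma D^{-1}$. A partition with normalised cut $\mathrm{NC}\in[0,1]$ then has kernel cost
$$k\cdot \mathrm{NC}+\sigma(n-k)-k .$$
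An unweighted $\Delta$-regular graph needs $\sigma\ge1/\Delta$, so every partition is a 2-approximation for this cost once $n\ge(2\Delta+1)k$. A better analysis cannot repair this on bounded-degree graphs, where a small uniform sample consists mostly of isolated vertices.

In this paper we construct coreset graphs that preserve the normalised cut itself on every input. The loss grows at most logarithmically with the compression ratio. In particular, keeping one percent of the vertices costs an absolute constant factor.

### 1.1 Our results

Let $s$ be the size allowed for the coreset graph, and let $R=n/s$.

**Coresets for every graph.** Theorem 1 gives a polynomial-time construction with loss
$$O\Big(\sqrt{\log R\cdot\log\min\{k,R\}}\Big)$$
whenever $s$ is at least a constant multiple of $k$. The guarantee is purely multiplicative, and the output has exactly $k$ clusters. The coreset graph, built in Section 4, is a Schur complement of an electrical network on the input vertices. Labels are transferred by harmonic extension and a sweep.

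**Fast coreset construction.** Theorem 2, based on Section 5, obtains loss $O(\log R)$ by contracting vertices. It takes $\tilde O(m+nR^3)$ time regardless of $k$. This is nearly linear whenever $R$ is polylogarithmic, which covers the compression ratios used in practice.

**Consequences and limits.** Solving the coreset instance exactly gives a trade-off between time and approximation for $k$-way normalised cut (Corollary 3). At $k=2$ it recovers the $O(\sqrt{\log n})$-approximation for sparsest cut of Arora et al. (2009). It also recovers the $O(r)$-approximation in time $\exp(n/2^{r^2})\,\mathrm{poly}(n)$ of Manurangsi and Trevisan (2018).

Consequently, a loss of $o(\sqrt{\log R})$ throughout our range would improve on Arora et al. A loss bounded for all $R$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, by the constant-factor hardness of uniform sparsest cut (OpenAI, 2026a). We do not know whether the dependence on $k$ is necessary. Our results are theoretical: Theorem 1 uses semidefinite programming, and we have not optimised constants.

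## 2 Related work

Existing ways to reduce the number of vertices rely on sampling, on coarsening, or on a prescribed set of terminals.

Vertex sampling preserves Max-Cut and related objectives up to a small fraction of the total edge weight, using about $n/\Delta$ vertices when the degree is $\Delta$ (Feige and Schechtman, 2002; Barak et al., 2011; Bhaskara et al., 2018). It does not compress bounded-degree graphs.

Multilevel coarsening is a standard heuristic for the normalised cut (Dhillon et al., 2007), and Loukas (2019) gives spectral guarantees for it in terms of an instance-dependent error. In the worst case, the $j$-trees of Madry (2010), which build on Räcke (2008), reduce cut problems to a small core with loss polylogarithmic in $n$; see also Goranci et al. (2026). Ultrasparsifiers lose a factor roughly linear in the compression ratio (Jambulapati and Sidford, 2021). The closest quantitative result is that of Manurangsi and Trevisan (2018). It treats two-way cuts by solving an exponentially large relaxation, and it does not produce a smaller instance. We know of no earlier polynomial-time reduction with loss polylogarithmic in $R$ alone, even for $k=2$.

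Vertex sparsifiers preserve the minimum cuts between $s$ given terminals (Moitra, 2009). Quality $O(\sqrt{\log s})$ follows from the recent solution of Ball's extension problem (Naor, 2026; OpenAI, 2026b). Here the terminals must be chosen, volumes must be preserved as well as cuts, and the loss should depend on $n/s$ rather than $s$.

We borrow several ideas.

- The rounding in Lemma 4.4 passes an averaged cut through a function that is flat at 0 and 1. This kind of nonlinear smoothing comes from recent work on $L_1$ (Cheng et al., 2026; OpenAI, 2026b).
- Lemma 4.2 is related to local forms of the Arora–Rao–Vazirani theorem (Lee, 2005; Chang et al., 2024). Its Gaussian projection is in the spirit of the extension theorem of Johnson and Lindenstrauss (1984).
- Lemma 4.3 uses the radii of Mettu and Plaxton (2003), and partitions after dimension reduction as in Lee et al. (2014).
- Playing against an adversarial metric follows Räcke (2008), and our treatment of overloaded edges follows Madry (2010).

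## 3 Preliminaries

Let $G=(V,E,w)$ have $n$ vertices, $m$ edges, positive rational edge weights, and positive rational vertex masses $\mu$. Write $\mathrm{cut}_G(S)=w(S,V\setminus S)$ and $\Phi_G(S)=\mathrm{cut}_G(S)/\mu(S)$.

**Definition 1 (normalised cut).** For a partition $\Pi=\{\pi_i\}_{i=1}^k$ into nonempty sets, $\mathrm{NC}(G,\Pi)=\frac1k\sum_i\Phi_G(\pi_i)$. Its minimum is $\mathrm{OPT}_k(G)$.

The usual objective takes $\mu$ to be the degree. Any instance can be put in that form by scaling down the edge weights and adding self-loops, which multiplies all objective values by the same number. We therefore work with general masses and ignore loops.

We assume that $G$ is connected. If it has at least $k$ components, an optimal partition is immediate. Otherwise $\mathrm{OPT}_k(G)\ge w_{\min}/(k\mu(V))$, and joining the components by a tree of edges of weight $w_{\min}\mu_{\min}/(2k\mu(V))$ at most doubles the optimum.

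Throughout, $k\ge2$, $2048k\le s\le n/2$, and
$$R=\frac ns,\qquad N=\lceil16R\ln(16R)\rceil,\qquad L=\ln N=\Theta(\log R),\qquad \beta=\sqrt{\log R\cdot\log\min\{k,R\}}.$$
Implicit constants are absolute, and $\tilde O$ hides powers of $\log n$. Convex programs are solved to exponentially small error, which we suppress.

**Definition 2 (reserve).** A *reserve of level $U$* is a family of $4k$ disjoint nonempty subsets of $V$, each with $\Phi_G\le U$.

A reserve supplies replacements for clusters that the coreset loses. Any $4k$ singletons form a reserve of some level, and every level is at least $w_{\min}/\mu(V)$.

**Definition 3 (reduction).** A *reduction* consists of a reserve of some level $U$, a set of terminals $T\subseteq V$ with $|T|\le3s/4$, a surjection $t:V\to T$, and a weighted graph $H_0$ on $T$. We require that from any disjoint $P_1,\dots,P_k\subseteq T$ one can compute, in polynomial time, disjoint $S_1,\dots,S_k\subseteq V$ with
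$$\mathrm{cut}_G(S_i)+U\mu\big(S_i\triangle t^{-1}(P_i)\big)\le8\,\mathrm{cut}_{H_0}(P_i).\tag{1}$$
The *cost* of a set $S\subseteq V$ is
$$\mathrm{cost}(S)=\mathrm{cut}_{H_0}(S\cap T)+U\mu\big(S\triangle t^{-1}(S\cap T)\big).$$
A random reduction has *quality $q$* if $\mathbb E\,\mathrm{cost}(S)\le q\cdot\mathrm{cut}_G(S)$ for every $S$.

**Definition 4 (metrics and radii).** A metric $d$ on $V$ has *negative type* if $d(u,v)=\|\phi(u)-\phi(v)\|^2$ for some feature map $\phi:V\to\mathbb R^n$. Let $B(v,x)=\{u:d(u,v)<x\}$. A function $r:V\to\mathbb R_{\ge0}$ is *admissible* if $|r(u)-r(v)|\le d(u,v)$ and $|B(v,r(v))|\le N$ for all $u,v$.

We use four standard facts.

**Fact 1 (completion).** Any $k$ disjoint nonempty sets extend to a $k$-partition with at most twice their total conductance. Indeed, add the uncovered vertices to the set of largest mass. Its cut is then at most the sum of the other cuts.

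**Fact 2 (Schur complement; see Dörfler and Bullo, 2013).** Let $\mathcal E$ be the Laplacian quadratic form of a connected weighted graph on $V$, and let $\emptyset\ne T\subseteq V$. Then $z\mapsto\min\{\mathcal E(h):h|_T=z\}$ is the Laplacian quadratic form of a weighted graph on $T$. The minimiser, called the harmonic extension of $z$, is linear in $z$ and takes values in $[\min z,\max z]$. Both are computable in polynomial time.

**Fact 3 (Charikar et al., 1998).** For finite $X\subset\mathbb R^q$ and $D>0$, one can sample in polynomial time a partition of $X$ into sets of diameter at most $D$ that separates each pair $x,y$ with probability $O(\sqrt q\,\|x-y\|/D)$.

**Fact 4 (Zinkevich, 2003).** Let $\mathcal D$ be a compact convex set of diameter at most $D$. Suppose linear functions $c_1,\dots,c_J$ with gradient norms at most $\Gamma$ are revealed in turn, where $c_j$ may depend on the current iterate $x_j$. Projected gradient ascent produces $x_j\in\mathcal D$ with $\sum_jc_j(x)\le\sum_jc_j(x_j)+O(D\Gamma\sqrt J)$ for all $x\in\mathcal D$.

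## 4 Coreset construction

We first build a reduction that is good for one given metric, and then average over metrics to handle all cuts. The proofs of the two geometric lemmas below are deferred to Appendix A. Whenever a metric $d$ and edge lengths $\ell_{uv}\ge d(u,v)$ are given, we write $Z=\sum_ew_e\ell_e$.

**Lemma 4.1 (local region growing).** Let $r$ be admissible. In $\tilde O(m)$ time we can partition $V$ into clusters of at most $N$ vertices with the following properties. Each cluster has a centre $c$ and a spanning tree in which every vertex is within $\ell$-distance $r(c)/4$ of $c$. Moreover,
$$\sum_{uv\text{ between clusters}}w_{uv}\big(r(u)+r(v)\big)=O(L)\,Z.$$

**Lemma 4.2 (smoothing a feature map).** Let $d$ have negative type with feature map $\phi$, and let $r$ be admissible. In polynomial time we can find $\psi:V\to\mathbb R^n$ such that, for all $u\ne v$,
$$\|\psi(v)-\phi(v)\|^2\le r(v),\qquad \|\psi(u)-\psi(v)\|^2\le O(L)\,\frac{d(u,v)^2}{r(u)+r(v)+d(u,v)}.$$

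### 4.1 Choosing the terminals

Either the mass of the graph can be moved cheaply onto few terminals, or the metric reveals a better reserve.

**Lemma 4.3.** Let $d$, $\ell$ and $U>0$ be given. Let $b=\log R$; if $d$ has negative type we may instead take $b=\beta$. In expected polynomial time we can find one of the following:

- **(A)** a reserve of level $U/2$;
- **(B)** a nonempty set $T$ with $|T|\le s/2$ such that $\rho=d(\cdot,T)$ is admissible and $U\sum_v\mu(v)\rho(v)=O(b)Z$.

If $b=\log R$, $d$ is the shortest-path metric of $\ell$, and the lengths and masses have polynomially bounded ratios, then the expected time is $\tilde O(mN)$.

*Proof.* **An initial sample.** If $N\ge n$, let $T_0$ be any single vertex. Otherwise sample each vertex with probability $p=1/(16R)$, and add every vertex whose $N$ nearest vertices contain no sample. Since $(1-p)^N\le p$, the resulting set $T_0$ has expected size at most $2pn=s/8$. Repeat until $|T_0|\le s/4$. In both cases $\rho_0=d(\cdot,T_0)$ is admissible.

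**Radii.** For $z>0$, let $\tilde r(v)$ be the solution $x$ of
$$\sum_u\mu(u)\,(x-d(u,v))_+=z .$$
The triangle inequality shows that $\tilde r$ is 1-Lipschitz, so $r=\min\{\rho_0,\tilde r\}$ is admissible. Put $\omega(v)=\mu(v)r(v)$, $W=\omega(V)$ and $\kappa=256k$.

For small $z$ we have $\tilde r(v)=z/\mu(v)$, and hence $W=z|V\setminus T_0|\ge\kappa z$. Also, $W$ is nondecreasing and bounded in $z$. Doubling $z$ until $W\le2\kappa z$ first holds therefore gives
$$\kappa z\le W\le2\kappa z .$$

Scan the vertices with $\tilde r(v)<\rho_0(v)$ in increasing order of $r$. Select $v$ if $B(v,r(v))$ is disjoint from the balls already selected. Since $r(u)\ge r(v)-d(u,v)$, every selected ball has $\omega$-weight at least $z$. So at most $2\kappa\le s/4$ vertices are selected. Adding them to $T_0$ gives a set $T$ with $|T|\le s/2$ and $\rho\le\min\{\rho_0,2r\}$. In particular, $\rho$ is admissible.

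If $d(u,v)\le r(v)/2$, then $r(u)\le3(r(v)-d(u,v))$. Hence, for every $v$,
$$\omega\{u:d(u,v)\le r(v)/2\}\le3z\le3W/\kappa.\tag{2}$$

**A partition.** We next partition $\{v:r(v)>0\}$ into sets $P$ on each of which $r$ varies by a factor of at most 2. Writing $r_P=\min_Pr$, we will ensure that, for an absolute constant $C$,
$$\sum_Pr_P\,\mathrm{cut}_G(P)\le CbZ,\qquad\sum_P\omega(P)^2\le16W^2/\kappa.\tag{3}$$

For $b=\log R$, take the clusters of Lemma 4.1. A cluster with centre $c$ has $r\in[\frac34r(c),\frac54r(c)]$, and its $\omega$-weight is at most $3W/\kappa$ by (2). Thus (3) holds. This also covers $b=\beta$ when $k\ge R$.

Now suppose that $d$ has negative type and $k<R$. Let $\psi$ be given by Lemma 4.2 for the radii $r/100$. Let $A$ be a $q\times n$ matrix of independent $\mathcal N(0,1/q)$ entries. For a suitable $q=O(\log k)$, every $x\ne0$ satisfies
$$\mathbb E\|Ax\|\le\|x\|,\qquad \Pr\big[\|Ax\|\le\|x\|/2\big]\le1/\kappa .$$
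Choose $\theta\in[0,1)$ uniformly, and form the layers $\{v:\Delta\le r(v)<2\Delta\}$ for $\Delta\in2^{\theta+\mathbb Z}$. Partition each layer by applying Fact 3 to its image under $A\psi$, with diameter $0.2\sqrt\Delta$.

If $u,v$ lie in one layer and $d(u,v)>r(v)/2$, then
$$\|\psi(u)-\psi(v)\|\ge\sqrt{\Delta/2}-2\sqrt{\Delta/50}>0.4\sqrt\Delta .$$
Such a pair shares a cluster with probability at most $1/\kappa$. With (2), this gives $\mathbb E\sum_P\omega(P)^2\le4W^2/\kappa$.

Next let $r(u)>0$. We claim that $v$ lies outside the cluster of $u$ with probability $O(\sqrt{qL})\,d(u,v)/r(u)$. This is trivial if $d(u,v)\ge r(u)/2$. Otherwise the layers separate the pair with probability at most $|\log_2(r(u)/r(v))|=O(d(u,v)/r(u))$. Within a layer, the pair is separated with probability $O(\sqrt q\,\|\psi(u)-\psi(v)\|/\sqrt{r(u)})$, and Lemma 4.2 gives the claim.

Summing over edges, $\mathbb E\sum_Pr_P\mathrm{cut}_G(P)=O(\sqrt{qL})Z=O(\beta)Z$. By Markov's inequality, (3) holds with probability at least $1/2$, and we repeat until it does.

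**The two outcomes.** Since $\omega(P)\le2r_P\mu(P)$, the sets with $\Phi_G(P)>4CbZ/W$ have total $\omega$-weight at most $W/2$. By Cauchy–Schwarz and (3), the other sets number at least
$$\frac{(W/2)^2}{16W^2/\kappa}=4k.$$
If $4CbZ/W\le U/2$, they give (A). Otherwise $U\sum_v\mu(v)\rho(v)\le2UW\le16CbZ$, which is (B).

For a shortest-path metric, the $N$ nearest vertices of all vertices can be found in $\tilde O(mN)$ time (Har-Peled, 2016). These lists contain the balls $B(v,\rho_0(v))$. They therefore suffice to compute $r$ for each of the $O(\log n)$ values of $z$, and to perform the scan. ∎

### 4.2 The electrical network

Let $d$ have negative type, take $\ell_{uv}=d(u,v)$, and suppose that outcome (B) holds with $b=\beta$. Let $t(v)$ be a terminal nearest to $v$. For each edge $e=uv$, put
$$D_e=\rho(u)+\rho(v)+d(u,v),\qquad\eta_e=\sqrt L\,d(u,v)/D_e .$$
For $h:V\to\mathbb R$, write $\xi_v=|h(v)-h(t(v))|$ and define
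$$\mathcal E(h)=\sum_{e=uv}w_e\Big[\big(1+\eta_e^{-1}\big)\big(h(u)-h(v)\big)^2+\eta_e\big(\xi_u^2+\xi_v^2\big)\Big]+U\sum_v\mu(v)\xi_v^2.\tag{4}$$
This is the energy of a network in which short edges are stiffened and every vertex is tied to its terminal. Let $H_0$ be its Schur complement onto $T$.

**Lemma 4.4.** The triple $(T,t,H_0)$ satisfies (1), and
$$\sum_{xy}w^{H_0}_{xy}\,d(x,y)+U\sum_v\mu(v)\,d(v,t(v))=O(\beta)Z.\tag{5}$$

*Proof.* Apply Lemma 4.2 with $r=\rho$. Then $\psi=\phi$ on $T$. By Fact 2, applied to each coordinate, the first sum in (5) is at most $\mathcal E(\psi)$, where squares are read as squared norms.

The two bounds of Lemma 4.2 give
$$\|\psi(u)-\psi(v)\|^2\le\min\{3D_e,\ O(\eta_e^2)D_e\},\qquad\|\psi(v)-\psi(t(v))\|^2\le4\rho(v).$$
Since $\min\{1,\eta^2\}\le\eta$, the bracket in (4) is $O(\eta_eD_e)=O(\sqrt L)\,d(u,v)$. Thus $\mathcal E(\psi)\le O(\sqrt L)Z+4U\sum_v\mu(v)\rho(v)$, and (B) implies (5).

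To prove (1), let $h$ be the harmonic extension of $\mathbf 1_{P_i}$, so that $\mathcal E(h)=\mathrm{cut}_{H_0}(P_i)$. On $[0,1]$ define
$$F(a)=\max\{0,\ 1-4(1-a)^2\}.$$
This function vanishes on $[0,\frac12]$, and $|F'(a)|\le8\min\{a,1-a\}$ for $a\neq\frac12$. Because $h(t(u))\in\{0,1\}$, we have $\min\{h(u),1-h(u)\}\le\xi_u$. For an edge $e=uv$ with $\delta=|h(u)-h(v)|$, it follows that
$$|F(h(u))-F(h(v))|\le8\delta(\xi_u+\delta)\le8\delta^2+4\eta_e^{-1}\delta^2+4\eta_e\xi_u^2 .$$
Also $F(a)\le4a^2$ and $1-F(a)\le4(1-a)^2$, so $|F(h(v))-h(t(v))|\le4\xi_v^2$.

Let $S_i=\{v:F(h(v))>\theta\}$ for uniform $\theta\in(0,1)$. By the last two estimates, the left side of (1) has expectation at most $8\mathcal E(h)$. A sweep therefore finds a threshold satisfying (1).

Finally, $S_i\subseteq\{h>\frac12\}$. The harmonic extensions of the $\mathbf 1_{P_i}$ are nonnegative and sum to at most 1, so the sets $S_i$ are disjoint. ∎

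### 4.3 From one metric to all cuts

**Lemma 4.5.** A random reduction of quality $O(\beta)$ can be sampled in expected polynomial time.

*Proof.* Let $\mathcal D$ be the set of negative-type pseudometrics with $\sum_{uv}w_{uv}d(u,v)\le1$. It is convex, and projecting onto it is a semidefinite program. For $\emptyset\ne S\subsetneq V$ it contains $\delta_S/\mathrm{cut}_G(S)$, where $\delta_S(u,v)=|\mathbf 1_S(u)-\mathbf 1_S(v)|$.

Let $S_{uv}$ be a minimum $u$–$v$ cut, of value $\lambda_{uv}$. Integrating the cuts of the balls around $u$ shows that $\lambda_{uv}d(u,v)\le1$ for all $d\in\mathcal D$. In the coordinates $x_{uv}=\lambda_{uv}d(u,v)$, the set $\mathcal D$ therefore has diameter at most $n$. Let $d_0\in\mathcal D$ be the average of $\delta_{S_{uv}}/\lambda_{uv}$ over all pairs. Each of its coordinates is at least $n^{-2}$.

Start with a reserve of singletons, and run $J=n^6$ rounds of gradient ascent in these coordinates. In round $j$, with iterate $d_j$, apply Lemma 4.3 to the metric $d_j+d_0$, for which $Z\le2$.

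In case (A), replace the reserve, halve $U$, and restart. Since $U\ge w_{\min}/\mu(V)$, there are polynomially many restarts.

In case (B), Lemma 4.4 gives a reduction. Holding it fixed, regard the left side of (5) as a linear function $c_j$ of the metric, and feed $c_j$ to gradient ascent. Its coefficients are nonnegative and $c_j(d_j+d_0)=O(\beta)$. Hence $c_j(d_j)=O(\beta)$, and the gradient of $c_j$ has norm $O(\beta n^2)$.

After $J$ rounds without a restart, Fact 4 gives $\frac1J\sum_jc_j(d)=O(\beta)$ for every $d\in\mathcal D$. The value $c_j(\delta_S)$ is exactly $\mathrm{cost}(S)$ in the $j$th reduction. A uniformly random round therefore has quality $O(\beta)$. ∎

## 5 Fast coreset construction

We now replace the Schur complement by a contraction and the semidefinite programs by shortest paths. Because clusters have at most $N$ vertices, an overloaded edge can be avoided at the price of $N+1$ extra terminals. This keeps the number of rounds small.

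**Lemma 5.1.** Suppose that $m=\tilde O(n)$ and that the weights and masses have polynomially bounded ratios. Then a random reduction of quality $O(\log R)$ can be sampled in expected time $\tilde O(nR^3)$. Its graph $H_0$ is obtained by contracting the sets $t^{-1}(x)$.

*Proof.* For a contraction, (1) holds with $S_i=t^{-1}(P_i)$. As before, we start with a reserve of singletons and restart whenever Lemma 4.3 returns (A). This happens $O(\log n)$ times.

**One round.** We maintain numbers $y_e$, initially 1. Let $\ell_e=y_e/w_e$, so that $Z=\sum_ey_e$, and let $d$ be the shortest-path metric. Obtain $T$ and $\rho$ from outcome (B), apply Lemma 4.1 with $r=\rho$, and compute a shortest-path forest rooted at $T$.

The *route* of $v$ follows its cluster tree to the centre $c$, and then follows the forest to $T$. Its length is at most $\frac54\rho(c)\le2\rho(v)$. Along this route send $U\mu(v)$ units, plus the total weight of the edges joining $v$ to other clusters.

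Let $w_eg_e$ be the total amount sent over $e$; subtree sums give all these values in linear time. By (B) and Lemma 4.1, there is a fixed $\Gamma=O(L)$ such that
$$\sum_ey_eg_e\le\Gamma Z.\tag{6}$$
Put $f=s/(8N)$ and $\Lambda=6\Gamma m/f$. Call $e$ *heavy* in this round if $g_e>\Lambda$. End the round by multiplying each $y_e$ by $1+\min\{1,g_e/\Lambda\}$.

**Averaging.** Run $J=\lceil(\Lambda/\Gamma)\ln m\rceil$ rounds. By (6), the final value of $Z$ is at most $me^{\Gamma J/\Lambda}\le e^{2\Gamma J/\Lambda}$, which is polynomial in $m$. Since $1+x\ge2^x$ on $[0,1]$, every edge satisfies
$$\sum_{\text{rounds}}\min\{1,g_e/\Lambda\}\le3\Gamma J/\Lambda.\tag{7}$$
Summing over edges, the average round has at most $3\Gamma m/\Lambda=f/2$ heavy edges. So at least half of the rounds have at most $f$. Choose one of these uniformly. By (7), $\mathbb E\min\{\Lambda,g_e\}\le6\Gamma$ for every $e$.

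**The contraction.** In the chosen round, dissolve each cluster whose tree contains a heavy edge: its vertices receive $t(v)=v$ and empty routes. For every other vertex, stop its route just before the first heavy edge, if there is one, and let $t(v)$ be the end of the route.

The map $t$ is constant on each undissolved cluster, and the shortened routes contain no heavy edges. Each heavy edge dissolves at most one cluster and creates at most one stopping point. The image of $t$, which we take as the terminal set, thus has at most $s/2+(N+1)f\le3s/4$ vertices.

Fix $S\subseteq V$. If $S$ separates $v$ from $t(v)$, then it cuts the route of $v$. If $S$ separates $t(u)$ from $t(v)$ for an edge $uv$ that it does not cut, then $uv$ joins different clusters, and $S$ cuts the route of $u$ or of $v$. Hence
$$\mathrm{cost}(S)\le\mathrm{cut}_G(S)+\sum_{e\text{ cut by }S,\ e\text{ not heavy}}w_eg_e .$$
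The expectation of the right side is at most $(1+6\Gamma)\,\mathrm{cut}_G(S)$.

There are $J=\tilde O(mN/s)=\tilde O(R^2)$ rounds, and each takes expected time $\tilde O(mN)=\tilde O(nR)$. ∎

**Remark.** The quality $O(\log R)$ of a reduction cannot be improved uniformly in $k$. Take the hypercube $\{0,1\}^q$ with degrees as masses, $k=2^{q/4}$ and $s=2^{q/2}$. The edge-isoperimetric inequality forces $U\ge1/4$, and counting points in Hamming balls shows that the average distance from $v$ to $t(v)$ is $\Omega(q)$. The $q$ coordinate cuts therefore have total cost $\Omega(q)\mu(V)$, while their total weight is $\mu(V)/2$. This lower bound concerns Definition 3 only, and not every possible coreset.

## 6 Clustering with the coreset graph

A reduction preserves each cluster only in expectation, so some clusters may vanish in either direction. In the coreset graph we replace them by $k$ extra vertices. In the input graph we replace them from the reserve, whose sets may overlap the surviving clusters. The next lemma, proved in Appendix A, resolves these overlaps.

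**Lemma 6.1 (exchange).** Given a reserve of level $U$ and disjoint nonempty sets $A_1,\dots,A_j$ with $0\le j\le k$, we can find in $\tilde O(m)$ time a $k$-partition of $V$ with total conductance at most $8\sum_i\Phi_G(A_i)+20(k-j)U$.

Give each terminal $x$ the mass $\nu(x)=\mu(t^{-1}(x))$. For nonempty $P\subseteq T$, let $\bar\Phi(P)=\min\{U,\mathrm{cut}_{H_0}(P)/\nu(P)\}$, and let $\bar\Phi(\emptyset)=U$.

> **Algorithm 1**
>
> 1. Sample a reduction, using Lemma 4.5 or Lemma 5.1.
> 2. Fix $x_0\in T$. Form $H$ from $(H_0,\nu)$ by attaching $k$ new leaves to $x_0$, each with mass $\nu(x_0)/k$ and edge weight $U\nu(x_0)/k$.
> 3. Compute a $k$-partition $\Pi=\{\pi_i\}$ of $H$ by any method.
> 4. Apply (1) to $P_i=\pi_i\cap T$, and keep the sets $S_i$ for which $\bar\Phi(P_i)\le U/16$.
> 5. Return the partition $\Pi'$ that Lemma 6.1 produces from the kept sets.

We can now state the main results.

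**Theorem 1.** Let $G$ be any weighted graph on $n$ vertices, let $k\ge2$ and $2048k\le s\le n/2$, and put $R=n/s$. In expected polynomial time we can construct a graph $H$ on at most $s$ vertices, together with a polynomial-time map $\Pi\mapsto\Pi'$ from $k$-partitions of $H$ to $k$-partitions of $G$. With probability at least $9/10$, simultaneously for all $\alpha\ge1$ and all $\Pi$ with $\mathrm{NC}(H,\Pi)\le\alpha\,\mathrm{OPT}_k(H)$,
$$\mathrm{NC}(G,\Pi')\le O\Big(\alpha\sqrt{\log R\cdot\log\min\{k,R\}}\Big)\cdot\mathrm{OPT}_k(G).$$

**Theorem 2.** If the weights and masses have polynomially bounded ratios, the same statement holds with ratio $O(\alpha\log R)$, expected construction time $\tilde O(m+nR^3)$, and time $\tilde O(m)$ for the map $\Pi\mapsto\Pi'$.

Both theorems follow from two lemmas. The first transfers any solution from $H$ to $G$, and the second transfers an optimal solution from $G$ to $H$.

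**Lemma 6.2.** For every reduction and every $\Pi$, $\ \mathrm{NC}(G,\Pi')\le640\,\mathrm{NC}(H,\Pi)$.

*Proof.* We first show that $\bar\Phi(P_i)\le2\Phi_H(\pi_i)$. If $x_0\in\pi_i$, the new leaves at most double the mass of $P_i$ and do not decrease its cut. If $x_0\notin\pi_i$, each new leaf in $\pi_i$ adds cut and mass in the ratio $U$, so $\Phi_H(\pi_i)\ge\bar\Phi(P_i)$.

For a kept index, (1) gives
$$\mu(S_i)\ge\nu(P_i)-8\,\mathrm{cut}_{H_0}(P_i)/U\ge\nu(P_i)/2>0,$$
and hence $\Phi_G(S_i)\le16\bar\Phi(P_i)$. For any other index, $U<16\bar\Phi(P_i)$. By Lemma 6.1, the total conductance of $\Pi'$ is at most $320\sum_i\bar\Phi(P_i)$. ∎

**Lemma 6.3.** For a random reduction of quality $q$, $\ \mathbb E\,\mathrm{OPT}_k(H)\le8q\,\mathrm{OPT}_k(G)$.

*Proof.* Let $\{\sigma_i\}$ be an optimal partition of $G$, and put $\epsilon_i=\mathrm{cost}(\sigma_i)/\mu(\sigma_i)$. Then $\mathbb E\,\epsilon_i\le q\,\Phi_G(\sigma_i)$.

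If $\epsilon_i\le U/2$, then $\nu(\sigma_i\cap T)\ge\mu(\sigma_i)/2$. So $\sigma_i\cap T$ is nonempty and has conductance at most $2\epsilon_i$ in $H_0$. Keep these sets. For each of the other indices, say $j$ of them, use a separate new leaf, which has conductance $U<2\epsilon_i$.

If a kept set contains $x_0$, add the unused new leaves to it. Its conductance in $H$ exceeds that in $H_0$ by at most $jU/k\le2\sum_i\epsilon_i$. The other kept sets have the same conductance in both graphs.

We now have $k$ disjoint nonempty sets in $H$ with total conductance at most $4\sum_i\epsilon_i$. Fact 1 finishes the proof. ∎

*Proof of Theorems 1 and 2.* By Lemma 6.3 and Markov's inequality, $\mathrm{OPT}_k(H)\le160q\,\mathrm{OPT}_k(G)$ with probability at least $19/20$. On this event, Lemma 6.2 gives
$$\mathrm{NC}(G,\Pi')\le640\,\alpha\,\mathrm{OPT}_k(H)=O(\alpha q)\,\mathrm{OPT}_k(G).$$
Lemma 4.5 provides $q=O(\beta)$, which proves Theorem 1.

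For Theorem 2, first compute in $\tilde O(m)$ time a reweighted subgraph with $O(n\log n)$ edges that preserves all cuts within a factor 2, with probability at least $19/20$ (Benczúr and Karger, 2015). Keep the masses $\mu$, and run Algorithm 1 on this subgraph using Lemma 5.1. ∎

Dynamic programming over subsets solves $H$ exactly in time $3^s$ times a polynomial. This gives the following trade-off.

**Corollary 3.** For $R\ge2$ and $2\le k\le n/(2048R)$, the $k$-way normalised cut problem has a randomised $O\big(\sqrt{\log R\cdot\log\min\{k,R\}}\big)$-approximation whose running time is $3^{n/R}$ times a polynomial in the input size.

## References

- S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *JACM*, 2009.
- B. Barak, M. Hardt, T. Holenstein, D. Steurer. Subsampling mathematical relaxations and average-case complexity. *SODA*, 2011.
- A. Benczúr, D. Karger. Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM J. Comput.*, 2015.
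- A. Bhaskara, S. Daruki, S. Venkatasubramanian. Sublinear algorithms for MAXCUT and correlation clustering. *ICALP*, 2018.
- A. Chang, A. Naor, K. Ren. Random zero sets with local growth guarantees. Preprint, 2024.
- M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.
- Q. Cheng, Y. Wang, B. Xiang. Sharp metric cotype inequalities for $L_1$ via nonlinear cut smoothing. arXiv:2609.08749, 2026.
- I. Dhillon, Y. Guan, B. Kulis. Kernel $k$-means, spectral clustering and normalized cuts. *KDD*, 2004.
- I. Dhillon, Y. Guan, B. Kulis. Weighted graph cuts without eigenvectors: a multilevel approach. *IEEE TPAMI*, 2007.
- F. Dörfler, F. Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits Syst. I*, 2013.
- U. Feige, G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Struct. Algorithms*, 2002.
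- G. Goranci, M. Henzinger, P. Kiss, A. Momeni, G. Zöcklein. Dynamic hierarchical $j$-tree decomposition and its applications. arXiv:2601.09139, 2026.
- S. Har-Peled. Computing the $k$ nearest-neighbors for all vertices via Dijkstra. Preprint, 2016.
- A. Jambulapati, A. Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. *SODA*, 2021.
- W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
- B. Jourdan, G. Schwartzman, P. Macgregor, H. Sun. Coreset spectral clustering. *ICLR*, 2025.
- J. R. Lee. On distance scales, embeddings, and efficient relaxations of the cut cone. *SODA*, 2005.
- J. R. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *JACM*, 2014.
- T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *JACM*, 1999.
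- A. Loukas. Graph reduction with spectral and cut guarantees. *JMLR*, 2019.
- A. Madry. Fast approximation algorithms for cut-based problems in undirected graphs. *FOCS*, 2010.
- P. Manurangsi, L. Trevisan. Mildly exponential time approximation algorithms for vertex cover, uniform sparsest cut and related problems. arXiv:1807.09898, 2018.
- R. Mettu, C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.
- A. Moitra. Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size. *FOCS*, 2009.
- A. Naor. De-Höldering factorization. arXiv:2609.07564, 2026.
- OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026a.
- OpenAI. Metric Markov cotype two of $\ell_1$. Preprint, github.com/openai/math, 2026b.
- H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.
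- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Supplementary proofs

*Proof of Lemma 4.1.* We use the region growing of Leighton and Rao (1999), always starting from a heaviest vertex. Let $a(v)=\sum_{e\ni v}w_e\ell_e$, so that $a(V)=2Z$.

Choose a remaining vertex $c$ that maximises $a(c)$. In the remaining graph, let $X(x)$ be the closed $\ell$-ball of radius $x$ around $c$, and let $\partial(x)$ be the weight of its boundary. Remove, as a cluster, the first ball that satisfies
$$r(c)\,\partial(x)\le8\ln(2N)\,a(X(x)).\tag{8}$$

We claim that this happens for some $x\le r(c)/4$. If $r(c)=0$, it happens at $x=0$. Otherwise each such ball lies in $B(c,r(c))$, so it has at most $N$ vertices and $a(X(x))\le Na(c)$. An edge $e$ is on the boundary for an interval of radii of length at most $\ell_e$. Therefore
$$Y(x):=a(c)+\int_0^x\partial(y)\,dy\le2a(X(x))\le2Na(c).$$
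If (8) failed throughout $[0,r(c)/4]$, then $(\ln Y)'>4\ln(2N)/r(c)$ almost everywhere on that interval. This would give $Y(r(c)/4)>2Na(c)$, a contradiction.

A boundary edge $uv$ of the cluster has $r(u)+r(v)\le\frac52r(c)+\ell_{uv}$. Summing (8) over the clusters gives the stated bound. Dijkstra's algorithm finds each cluster and its tree while inspecting only the edges incident to that cluster. ∎

*Proof of Lemma 4.2.* The required inequalities are convex constraints on $\psi$, so it suffices to prove that a solution exists.

If $r(v)=0$, put $\psi(v)=\phi(v)$. Otherwise write $B_v=B(v,r(v))$, let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$, and define
$$p_v(y)=\frac{\sqrt L\,r(v)^{3/2}}{r(v)-d(v,y)},\qquad f_v(\gamma)=\max_{y\in B_v}\big\{\langle\gamma,\phi(y)\rangle-p_v(y)\big\},\qquad\psi(v)=\mathbb E[\gamma f_v(\gamma)].$$

**Displacement.** The function $f_v$ is Lipschitz, and almost everywhere its gradient is $\phi(y)$ for the maximising $y$. Gaussian integration by parts gives $\psi(v)=\mathbb E\nabla f_v$. So $\psi(v)$ lies in the convex hull of $\phi(B_v)$, and $\|\psi(v)-\phi(v)\|^2\le r(v)$.

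**Distant pairs.** If $d(u,v)\ge\frac12\min\{r(u),r(v)\}$, then $r(u)+r(v)\le5d(u,v)$. The displacement bound gives $\|\psi(u)-\psi(v)\|^2\le18\,d(u,v)$, which suffices.

**Close pairs.** Otherwise put $\delta=d(u,v)/r(v)<\frac12$ and $\tau=\sqrt{Lr(v)}$. Note that $u\in B_v$. Let
$$M=1+\tau^{-1}\max_{y\in B_v}|\langle\gamma,\phi(y)-\phi(v)\rangle| .$$
A union bound gives $\Pr[M>1+x]\le2Ne^{-Lx^2/2}$. Since $L=\ln N\ge1$, this implies $\mathbb EM^4=O(1)$. We claim that
$$f_v-f_u\le8\delta M^2\tau.\tag{9}$$

Let $y$ attain the maximum in $f_v$. Comparing it with the candidate $v$, for which $p_v(v)=\tau$, gives $p_v(y)\le M\tau$. Equivalently, $r(v)-d(v,y)\ge r(v)/M$.

Suppose first that $\delta M\le\frac14$. Then
$$r(u)-d(u,y)\ge r(v)-d(v,y)-2\delta r(v)\ge(1-2\delta M)\big(r(v)-d(v,y)\big)>0 .$$
So $y\in B_u$, and
$$p_u(y)\le\frac{(1+\delta)^{3/2}}{1-2\delta M}\,p_v(y)\le(1+8\delta M)\,p_v(y).$$
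Since $f_v-f_u\le p_u(y)-p_v(y)$, inequality (9) follows.

Suppose instead that $\delta M>\frac14$. We have $f_v\le\langle\gamma,\phi(v)\rangle+(M-1)\tau$. The candidate $u$ shows that
$$f_u\ge\langle\gamma,\phi(u)\rangle-\sqrt{Lr(u)}\ge\langle\gamma,\phi(v)\rangle-(M+1)\tau .$$
Hence $f_v-f_u\le2M\tau\le8\delta M^2\tau$, which proves (9).

The same argument applies with $u$ and $v$ exchanged, and $r(u)$ and $r(v)$ are within a factor $3/2$ of each other. So $\mathbb E(f_u-f_v)^2=O(\delta^2\tau^2)$. The coordinates of $\gamma$ are orthonormal random variables, and Bessel's inequality gives
$$\|\psi(u)-\psi(v)\|^2\le\mathbb E(f_u-f_v)^2=O\big(L\,d(u,v)^2/r(v)\big).$$
This is the required bound, because $r(u)+r(v)+d(u,v)\le3r(v)$. ∎

*Proof of Lemma 6.1.* Put $q=k-j$. If $q=0$, apply Fact 1. Otherwise give each reserve set $B$ the score $\sum_i\mu(A_i\cap B)/\mu(A_i)$. The $4k$ scores sum to at most $k$. Keep the $2q$ sets of lowest score, and let $B^*$ be their union. Then
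$$\sum_i\frac{\mu(A_i\cap B^*)}{\mu(A_i)}\le\frac q2.\tag{10}$$

For each nonempty cell $X=A_i\cap B$ with $B$ kept, define, using the original sets,
$$a_X=w(X,A_i\setminus B),\qquad b_X=w(X,B\setminus A_i).$$
Delete $X$ from $B$ if $a_X>b_X+2U\mu(X)$, and delete it from $A_i$ otherwise. The resulting sets $A_i'$ and $B'$ are pairwise disjoint.

Over the cells of a fixed $B$, we have $\sum_Xa_X\le\mathrm{cut}_G(B)\le U\mu(B)$. So $B$ loses at most half of its mass. Its cut grows by at most the sum of $b_X$ over the cells deleted from it, which is at most $\sum_Xa_X\le\mathrm{cut}_G(B)$. Thus $B'$ is nonempty and $\Phi_G(B')\le4U$.

Over the cells of a fixed $A_i$, we have $\sum_Xb_X\le\mathrm{cut}_G(A_i)$. Its cut grows by at most the sum of $a_X$ over the cells deleted from it, so
$$\mathrm{cut}_G(A_i')\le2\,\mathrm{cut}_G(A_i)+2U\mu(A_i\cap B^*).$$

Discard the indices with $\mu(A_i\cap B^*)>\mu(A_i)/2$. By (10) there are at most $q$ of them. The other sets $A_i'$ retain at least half of their mass, and by (10) their total conductance is at most $4\sum_i\Phi_G(A_i)+2qU$.

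At least $(j-q)+2q=k$ disjoint nonempty sets remain, with total conductance at most $4\sum_i\Phi_G(A_i)+10qU$. Take any $k$ of them and apply Fact 1. After the vertices are sorted by cell, all the quantities used can be computed in a constant number of passes over the edges. ∎
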